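# An Ensemble Algorithm for American Options Pricing with Horizon-Free Sample Complexity for Learnable Classes of Continuation Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine when an American option can be priced and exercised from a number of sample paths that does not depend on the number $N$ of exercise dates. We assume independent paths, observed non-negative payoffs, a known bound on the second moment of the largest payoff, and a countable approximation class. The underlying process need not be Markov. If the class contains the optimal continuation value, it suffices that its fat-shattering dimension is finite at every scale. For $[0,1]$-valued classes, this condition is also necessary for learning to exercise. With $M$ paths and pseudo-dimension $D$, the error is of order $\sqrt{D/M}$ up to powers of $\log M$, which is optimal already for one exercise decision. Misspecification adds a term with no factor depending on $N$. In contrast, on a class of pseudo-dimension one, every method that exercises greedily with respect to members of the class needs at least of order $\log N$ paths. Our algorithm uses exhaustive search, so the results concern the number of paths and not the running time.

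**Keywords:** American options; Monte Carlo; optimal stopping; reinforcement learning; sample complexity

## 1. Introduction

An American option may be exercised at any time up to maturity, and its price is the value of an optimal stopping problem. In high dimension, one usually restricts exercise to $N$ dates and learns an exercise policy from $M$ simulated paths [1]. The American contract is recovered only as $N\to\infty$. It is therefore natural to ask whether $M$ has to grow with $N$.

The regression methods of Longstaff and Schwartz [2] and Tsitsiklis and Van Roy [3] fit one continuation value per date, and each fit inherits the errors of the later ones. The error bounds for general approximation classes due to Egloff [4] and Zanger [5,6] have constants that grow exponentially in $N$. Chen and Goldberg [7] avoid regression, but they need to restart the simulation from intermediate states.

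Other methods maximize the empirical payoff over a class of policies [8,9]. Suppose that the payoff is bounded and that a class of pseudo-dimension $D$ contains the optimal continuation value. Counting sign patterns on the $MN$ visited states, as in [10], then gives an error of order $\sqrt{D\log(MN)/M}$. This is the best dependence on $N$ that we have found in the literature for general classes, and it gives nothing in the American limit. Sample sizes free of the horizon are known in special settings, such as independent payoffs [11] and finite Markov decision processes [12].

Li [13] proposed a reinforcement learning algorithm in which a single function of time and state is fitted to the data of all dates. The error bound in [13] is expressed through the complexity of this one function class, which suggests that the whole problem might cost no more data than one regression. The bound does not establish this. Its constants depend on the number of dates, and its iteration error decays at a rate set by the one-period discount factor. It also requires bounded payoffs, and a class that approximates the values of all its own greedy policies.

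In this paper, we prove that the data for one regression do suffice, up to powers of $\log M$. We work with independent paths, observed non-negative payoffs whose maximum has a known second moment bound, and countable classes. The results are as follows.

(a) The loss of any stopping time is controlled by one pathwise event, which is attached to a last passage time of the payoff (Theorem 1).

(b) An ensemble algorithm satisfies an error bound with no factor depending on $N$. The bound involves the fat-shattering dimension of the class and its ability to approximate the optimal continuation value at one random date (Theorem 2). The algorithm is not computationally efficient.

(c) For $[0,1]$-valued classes containing the continuation value, a sample size independent of $N$ is possible exactly when the fat-shattering dimension is finite at every scale (Theorem 4).

(d) On a suitable class, greedy methods such as those of [2,3,13] need at least of order $\log N$ paths. The same holds for every method if the class is only known to generate an optimal policy (Theorem 5).

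We borrow three ideas from other areas. Bounds independent of the length of a sequence were recently obtained for chain-of-thought learning [14,15], in [16] by bagging. There the correct decision is observed at every step, whereas here it is never observed. We deal with the missing information by combining Theorem 1 with the stable lotteries of Cheng et al. [17]. Finally, we enumerate candidates and validate them on fresh data, as in Hopkins et al. [18].

Section 2 states the problem and the pathwise bound. Section 3 describes the algorithm, and Section 4 gives its error bounds. Section 5 contains the examples that yield the lower bounds, and Section 6 concludes. The proofs are collected in Appendix A.

## 2. American Options, Records and Stopping Times

Let $X_0,\dots,X_N$ take values in a measurable space $\mathcal X$ and be adapted to a filtration $(\mathcal G_n)$. The state $X_n$ contains the observed variables, and may include the date. The discounted payoff is $Z_n=g(X_n)\ge0$. Throughout, we assume that

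$$
G:=\max_{0\le n\le N}Z_n\quad\text{satisfies}\quad \mathrm E G^2\le\sigma^2 \tag{1}
$$

for a known $\sigma>0$. The value and the continuation value are given by

$$
V_N=Z_N,\qquad C_n^*=\mathrm E[V_{n+1}\mid\mathcal G_n],\qquad V_n=\max(Z_n,C_n^*)\quad(n<N).
$$

The price is $v=\mathrm EV_0$, and the *regret* of a stopping time $\tau\le N$ is $R(\tau)=v-\mathrm EZ_\tau$. For $S\subset\mathcal X$, let $\tau(S)$ be the first $n<N$ with $X_n\in S$, or $N$ if there is none. The regret of a learned policy is computed on a new path, with the training sample held fixed.

Call a date $n$ a *record* if $Z_k<Z_n$ for all $n<k\le N$. The *deadline* is the first record at which exercise is optimal:

$$
\Lambda=\min\{n:\ n\text{ is a record and }V_n=Z_n\}. \tag{2}
$$

The date $N$ always qualifies. In general, $\Lambda$ is not a stopping time.

**Theorem 1.** *For every stopping time $\tau\le N$ and every $\delta\ge0$,*

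$$
R(\tau)\le\delta+\mathrm E\big[Z_\Lambda\,;\ V_n>Z_\tau+\delta\text{ for all }n\text{ with }\tau\le n\le\Lambda\big]. \tag{3}
$$

*The event in (3) includes the case $\tau>\Lambda$.*

Thus only two kinds of mistake matter. One is to miss the deadline. The other is to accept a payoff that stays more than $\delta$ below the value all the way to the deadline. If the payoff takes $K$ values, a path has at most $K$ records. The unknown deadline is then one of at most $K$ visible dates, however large $N$ is.

## 3. Ensemble Algorithm

In this section, we build a finite list of exercise regions and select one of them. The letter $c$ denotes absolute constants, which may change from line to line. Let $M\ge2$, and put

$$
\kappa=\sigma/M,\qquad B=\sigma M^2,\qquad \bar g=\kappa\lfloor\min(g,B)/\kappa\rfloor .
$$

The rounded payoff $\bar g$ has $K=M^3+1$ possible values, which we call *levels*. In the algorithm, records refer to $\bar g$.

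The algorithm works with a countable class $\Phi$ of measurable *scores* $\varphi:\mathcal X\to[0,1]$. The value $0$ recommends exercise and the value $1$ recommends holding. Let $\mathcal N_\infty(\epsilon,\Phi,k)$ be the largest, over all lists of at most $k$ states, of the $\epsilon$-covering number of $\Phi$ in the maximum norm on the list. We fix a number

$$
\Gamma\ge\max\{\log M,\ \log\mathcal N_\infty(1/16,\Phi,M^4)\}. \tag{4}
$$

On any list of at most $M^4$ states, $\Phi$ splits into at most $e^\Gamma$ *cells* of diameter at most $1/4$. To obtain them, go through $\Phi$ in a fixed order and keep each score whose distance from all kept scores exceeds $1/8$. Then attach every score to the first kept score within distance $1/8$.

Scores are obtained from a class $\mathcal F$ of candidate continuation values as follows. Let $\psi$ be truncation to $[0,1]$, let $\eta>0$, and put $u_{f,\lambda}=\psi\big((f-g-\lambda)/(400\eta)\big)$. We use

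$$
\Phi=\Big\{\psi\Big(\frac3t\sum_{s=1}^tu_{f_s,\lambda}-1\Big):\ t\ge1,\ f_s\in\mathcal F,\ \lambda\in\{0,\kappa,\dots,(M+3)\kappa\}\Big\}. \tag{5}
$$

For a path $x$, a date $a$ and a level $y$, the *ray* $r(x,a,y)$ lists the states $x_n$ with $n<a$ and $\bar g(x_n)=y$, in decreasing order of $n$. The *reach* $\ell(\varphi,r)$ is the length of the longest initial segment of $r$ on which $\varphi=1$. Set

$$
q=99,\qquad m=\lceil5\cdot10^5\,\Gamma\rceil,\qquad L=\lceil\log_2M\rceil,\qquad J=16L^2 .
$$

For every nonempty $\Phi'\subset\Phi$ and all rays $r_1,\dots,r_m$, Lemma A1 provides a random *committee* $\varphi_1,\dots,\varphi_q\in\Phi'$ such that

$$
\mathrm E\,\frac1m\#\Big\{i:\ \max_{s\le q}\ell(\varphi_s,r_i)<\ell(\varphi,r_i)\Big\}\le\frac1{q+1}\qquad\text{for all }\varphi\in\Phi'. \tag{6}
$$

A *pool* $\mathbf r$ is a list of $m$ rays. Draw $m$ rays from the pool uniformly with replacement, draw a committee for the resampled rays, and put $h=\max_s\varphi_s$. The *holding set* of the pool is

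$$
H(\Phi',\mathbf r)=\{x\in\mathcal X:\ \mathrm P(h(x)\ge3/4)\ge1/2\}, \tag{7}
$$

where the probability refers to these two draws only.

---

**Algorithm 1** Ensemble algorithm for pricing American options.

**Require:** $M$ independent paths, the bound $\sigma$, the class $\Phi$ and the number $\Gamma$

**Ensure:** a stopping time $\hat\tau$ and a price estimate $\hat v$

1. Form three disjoint parts of $M_1=\lfloor M/3\rfloor$ paths.
2. Split $\Phi$ into cells on the states at the records of the first part.
3. Collect the rays $r(x,a,y)$, where $x$ is in the second part, $a$ is a record of $x$, and $y$ is a level.
4. For every cell $\Phi'$ and all pools $\mathbf r_1,\dots,\mathbf r_J$ of collected rays, add $S=\mathcal X\setminus\bigcup_{j\le J}H(\Phi',\mathbf r_j)$ to the list.
5. Form $k=\lceil8(\Gamma+mJ\log(MK^2)+\log M)\rceil$ disjoint groups of $\lfloor M_1/k\rfloor$ paths from the third part.
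6. For each listed $S$, estimate $\mathrm EZ_{\tau(S)}$ by the median of the $k$ group means.
7. **Return** the stopping time $\hat\tau=\tau(S)$ with the largest estimate, and this estimate $\hat v$.

---

We run these steps when $M\ge c_0\Gamma L^3$, where $c_0$ is a sufficiently large absolute constant. Otherwise, we return $\hat\tau=N$ and $\hat v=0$.

## 4. Convergence Analysis

We first define the two quantities that enter the bound. A class $\mathcal F$ *$\eta$-shatters* $x_1,\dots,x_d$ if there are numbers $y_1,\dots,y_d$ such that, for each $b\in\{-1,1\}^d$, some $f\in\mathcal F$ satisfies $b_i(f(x_i)-y_i)\ge\eta$ for all $i$. The largest such $d$ is the fat-shattering dimension $\mathrm{fat}_{\mathcal F}(\eta)$. It is at most the pseudo-dimension. For bounded classes, its finiteness at all scales is the classical condition for distribution-free uniform convergence [19].

The approximation error is measured by

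$$
\beta(\delta)=\sup_w\ \inf_{f\in\mathcal F}\ \mathrm E\sum_{n=0}^{N-1}w_n\,\mathbf 1\{|f(X_n)-C_n^*|>\delta\}. \tag{8}
$$

The supremum runs over all random weights $w_n\ge0$ with sum one, which need not be adapted. Thus $\beta(\delta)$ is the probability of an error larger than $\delta$ at the least favorable random date. The function $f$ may depend on how that date is drawn. If one $f\in\mathcal F$ is almost surely within $\delta$ of $C^*$ at all dates, then $\beta(\delta)=0$.

**Theorem 2.** *Assume (1). Let $\mathcal F$ be a countable class of measurable real functions, let $\eta>0$, and suppose that $D=1+\mathrm{fat}_{\mathcal F}(\eta)$ is finite. Run Algorithm 1 with the scores (5) and $\Gamma=c_1D\log^3M$. With probability at least $1-3/M$,*

$$
\max\{R(\hat\tau),|\hat v-v|\}\le c_2\,\sigma\log^3M\sqrt{\frac DM}+400\eta+\inf_{\delta\ge0}\Big\{2\delta+3\sigma\sqrt{\beta(\delta)}\Big\}, \tag{9}
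$$

*where $c_1,c_2$ are absolute constants.*

The first two terms in (9) form the estimation error, and they balance as in a single nonparametric regression. The last term concerns only $C^*$, and not the values of other policies. Unlike the norm in [13], it uses the least favorable weighting of the dates, because one date may carry the whole value of the option. There is no term involving a discount factor, and the payoff may be unbounded.

**Remark 1.** *For a class of finite pseudo-dimension, take $\eta=\sigma/M$. This covers linear classes and ReLU networks, with rational parameters to ensure countability. Networks with $W$ weights and depth $d$ have pseudo-dimension $O(Wd\log W)$ [20]. If instead $\mathrm{fat}_{\mathcal F}(\eta)=O(\eta^{-p})$, the estimation error is of order $M^{-1/(p+2)}$ up to logarithms. Whenever an upper bound on $\beta$ is available, (9) gives a two-sided confidence interval for the price.*

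The bound passes to continuous exercise.

**Corollary 1.** *Let $Z_t=g(X_t)\ge0$, $0\le t\le T$, be adapted with continuous paths and $\mathrm E\sup_tZ_t^2\le\sigma^2$. Let $V_t$ be the value under continuous exercise, and put $v=\mathrm EV_0$. Take $\mathcal F$ as in Theorem 2. Define $\beta$ by (8) with $V_t$ in place of $C_n^*$, taking the supremum also over finite sets of dates. Then, for each $M$, Algorithm 1 satisfies (9) with probability at least $1-3/M$ on every sufficiently fine grid, with a larger absolute constant $c_2$.*

The required mesh depends on the model, but refining it costs no additional paths.

It also suffices to approximate the whole exercise region, without approximating any value.

**Theorem 3.** *Assume (1). Let $\mathcal S$ be a countable class of measurable sets with VC-dimension at most $D$, where $D\ge1$. Suppose that, for some $\delta\ge0$, one $S\in\mathcal S$ satisfies almost surely*

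$$
\{V_n-Z_n\le2\sigma/M\}\subset\{X_n\in S\}\subset\{V_n-Z_n\le\delta\}\qquad\text{for all }n<N .
$$

*Run Algorithm 1 with the scores $1-\mathbf 1_{S'}$, $S'\in\mathcal S$, and $\Gamma=c_3D\log M$. With probability at least $1-3/M$,*

$$
\max\{R(\hat\tau),|\hat v-v|\}\le\delta+c_4\,\sigma\log^2M\sqrt{D/M},
$$

*where $c_3,c_4$ are absolute constants.*

## 5. Examples

In this section, we give examples that show the limits of what can be achieved. All payoffs lie in $[0,1]$, and algorithms may be randomized.

### 5.1. Models with One Exercise Decision

Let $\mathcal F$ be a countable class of measurable functions from a space $\mathcal X'$ to $[0,1]$. An *$\mathcal F$-model* has states $X_n=(X_n',Z_n)\in\mathcal X'\times[0,1]$ and satisfies $C_n^*=f(X_n')$ almost surely, for one $f\in\mathcal F$ and all $n<N$.

**Theorem 4.** *The following statements are equivalent.*

1. *For every $\epsilon>0$ there is an $M$ such that, for every $N$, some algorithm using $M$ paths has expected regret at most $\epsilon$ in all $\mathcal F$-models.*
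2. *Statement 1 holds for $N=1$.*
3. *$\mathrm{fat}_{\mathcal F}(\eta)<\infty$ for every $\eta>0$.*

*Moreover, for all integers $M\ge D\ge1$ there is a class of pseudo-dimension $D$ for which every algorithm has expected regret at least $\frac1{23}\sqrt{D/M}$ in some $\mathcal F$-model with $N=1$.*

### 5.2. Greedy Policies and Policy Classes

Call a policy *greedy for $\mathcal F$* if it stops at the first $n<N$ with $g(X_n)\ge f_n(X_n)$, for some $f_0,\dots,f_{N-1}\in\mathcal F$, and otherwise at $N$. Backward induction returns such a policy. So does the algorithm of [13], with all $f_n$ equal.

**Theorem 5.** *Let $N\ge12\cdot4^M$. For each of the following statements, there are a class $\mathcal F$ of pseudo-dimension one and a finite family of Markov models for which it holds.*

*(a) In every model, one $f\in\mathcal F$ satisfies $C_n^*=f(X_n)$ almost surely for all $n<N$. Yet every algorithm that returns a greedy policy from $M$ paths has expected regret at least $1/8$ in some model.*

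*(b) In every model, the greedy policy of one $f\in\mathcal F$ is optimal. Yet every algorithm using $M$ paths, whatever policy it returns, has expected regret at least $1/8$ in some model.*

By part (a), no algorithm restricted to greedy policies can satisfy Theorem 2 for all classes. This is a worst-case statement, and it does not concern any particular polynomial or network class. By part (b), the assumption on the continuation value cannot be replaced by the assumption that the class generates an optimal stopping time. In that example, the events $\{\tau<N\}$ generated by the members of $\mathcal F$ have VC-dimension $\lfloor\log_2N\rfloor$. Hence Theorem 2 cannot be obtained by bounding the complexity of the stopping times that $\mathcal F$ generates.

## 6. Conclusions

When a countable class of finite fat-shattering dimension contains the optimal continuation value, and the largest payoff has a known second moment bound, the number of independent paths needed to price and exercise the option does not depend on the number of dates. In this statistical sense, sharing one class across all dates, as proposed in [13], removes the cost of the horizon. For general classes, this requires a policy that is not greedy for the class.

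Several questions remain. The list in Algorithm 1 can be exponentially long in $D$, and we do not know whether the same guarantee can be reached with polynomially many calls to a regression routine. We have not optimized the constants or the powers of $\log M$. It would also be desirable to remove the tolerance $2\sigma/M$ from Theorem 3.

## Appendix A. Proofs

**Proof of Theorem 1.** Put $Z_{N+1}=V_{N+1}=0$ and $\mathcal G_{N+1}=\mathcal G_N$, so that $V$ remains a supermartingale. We first show that every stopping time $s\le N+1$ satisfies

$$
v-\mathrm EV_s\le\mathrm E[Z_\Lambda;\Lambda<s]. \tag{A1}
$$

With $\min\emptyset=N+1$, define stopping times by $b_0=0$ and

$$
a_j=\min\{n\in[b_{j-1},N]:V_n=Z_n\},\qquad b_j=\min\{n\in(a_j,N]:Z_n\ge Z_{a_j}\}.
$$

Then $b_{N+1}=N+1$. For $b_{j-1}\le n<a_j$ we have $V_n>Z_n$, and hence $V_n=\mathrm E[V_{n+1}\mid\mathcal G_n]$. Therefore $\mathrm EV_{b_{j-1}\wedge s}=\mathrm EV_{a_j\wedge s}$, and

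$$
v-\mathrm EV_s=\sum_{j=1}^{N+1}\mathrm E\big[V_{a_j\wedge s}-V_{b_j\wedge s}\big].
$$

The $j$-th difference vanishes if $s\le a_j$. It is non-positive if $b_j\le s\wedge N$, because then $V_{b_j}\ge Z_{b_j}\ge Z_{a_j}=V_{a_j}$. The remaining event is $\{a_j<s,\ b_j>s\wedge N\}\in\mathcal G_s$. On it, $b_j\ge s$ and the difference equals $Z_{a_j}-V_s$. On the same event, optional sampling gives

$$
V_s\ge\mathrm E[V_{b_j}\mid\mathcal G_s]\ge Z_{a_j}\,\mathrm P(b_j\le N\mid\mathcal G_s).
$$

Consequently,

$$
v-\mathrm EV_s\le\sum_j\mathrm E[Z_{a_j};\ a_j<s,\ b_j=N+1].
$$

On each path, exactly one $j$ satisfies $a_j\le N<b_j$. For this $j$, the date $a_j$ is a record with $V_{a_j}=Z_{a_j}$. Any earlier date $n$ with $V_n=Z_n$ lies in $[a_i,b_i)$ for some $i<j$. It satisfies $Z_n\le Z_{a_i}\le Z_{b_i}$ with $b_i\le N$, so it is not a record. Thus $a_j=\Lambda$, which proves (A1).

Now take $s=\min\{n\ge\tau:V_n\le Z_\tau+\delta\}\le N+1$. Then $\mathrm EV_s\le\mathrm EZ_\tau+\delta$, and $\{\Lambda<s\}$ is the event in (3). □

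We next analyze Algorithm 1 for a general class $\Phi$ satisfying (4). In Lemmas A1–A4 we assume $M\ge c_0\Gamma L^3$. In particular, $M$ is large and $m<M$.

**Lemma A1.** *For every nonempty $\Phi'\subset\Phi$ and all rays $r_1,\dots,r_m$, there is a finitely supported law on $(\Phi')^q$ that satisfies (6).*

**Proof.** This is the minimax argument for stable lotteries [17]. The vectors $(\ell(\varphi,r_i))_{i\le m}$, $\varphi\in\Phi'$, form a finite set. Consider the game in which one player chooses $q$ of these vectors and the opponent chooses one. The first player pays the fraction of coordinates in which the opponent's vector strictly exceeds all $q$ others.

Against a mixed strategy of the opponent, the first player can make $q$ independent draws from that same strategy. Among $q+1$ independent and identically distributed numbers, a given one is the strict maximum with probability at most $1/(q+1)$. The minimax theorem now gives the required law on vectors. We fix one such law for each finite set of vectors, and represent each vector by the first score in $\Phi'$ that produces it. These choices are measurable. □

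Fix $\varphi^*\in\Phi$. We say that a set *protects* a ray $r$ if it contains the first $\ell(\varphi^*,r)$ entries of $r$.

**Lemma A2.** *Let $\Phi'\subset\Phi$ contain $\varphi^*$, and let $r_1,\dots,r_{m+1}$ be independent rays with a common law. Then $H(\Phi',(r_1,\dots,r_m))$ fails to protect $r_{m+1}$ with probability at most $1/8$.*

**Proof.** Fix the $m+1$ rays. Let $H_{-i}$ be the holding set built from all rays except $r_i$. It does not depend on their order. Let $I$ be the set of indices $i$ for which $H_{-i}$ does not protect $r_i$. By exchangeability, it suffices to show that $|I|\le(m+1)/8$. For each $i\in I$, choose a state $z_i\notin H_{-i}$ among the first $\ell(\varphi^*,r_i)$ entries of $r_i$.

Draw $i_1,\dots,i_m$ independently and uniformly from $\{1,\dots,m+1\}$. Draw a committee for $r_{i_1},\dots,r_{i_m}$, and let $h$ be its maximum. A given index $i$ is missed with probability $(m/(m+1))^m\ge1/e$. Conditionally on this event, $h$ has the law that defines $H_{-i}$. Hence

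$$
\mathrm P(h(z_i)<3/4)\ge\frac1{2e}\qquad(i\in I). \tag{A2}
$$

Split $\Phi$ into cells on the states $z_i$, $i\in I$. For a $q$-tuple $\pi$ of cells, let $I_\pi$ be the set of $i\in I$ such that all members of all cells in $\pi$ are smaller than $1$ at $z_i$. If $\pi$ is the tuple of cells of the committee, then for $i\in I$,

$$
h(z_i)<3/4\ \Longrightarrow\ i\in I_\pi\ \Longrightarrow\ \max_s\ell(\varphi_s,r_i)<\ell(\varphi^*,r_i). \tag{A3}
$$

There are at most $e^{q\Gamma}$ sets $I_\pi$, and they do not depend on the drawn indices. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give

$$
\mathrm E\max_\pi\Big(\frac{|I_\pi|}{m+1}-\frac{\#\{l:i_l\in I_\pi\}}m\Big)\le\sqrt{\frac{q\Gamma}{2m}}\le\frac1{100}.
$$

Combining this with (A2), (A3) and (6), we obtain

$$
\frac{|I|}{2e(m+1)}\le\frac1{100}+\frac1{q+1}=\frac1{50}.
$$

Since $2e/50<1/8$, the lemma follows. □

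From now on, $\Lambda$ denotes the deadline for the rounded payoff $\bar Z_n=\bar g(X_n)$, whose value process is $\bar V$. We regard the sample as consisting of independent copies of $(X,\Lambda)$, of which the algorithm sees only $X$. Let $\Phi^*$ be the cell of $\varphi^*$ in Step 2.

**Lemma A3.** *Put $\alpha=9\Gamma/M_1$. With probability at least $1-1/M$ over the first part of the sample, every holding set $H$ built from $\Phi^*$ satisfies*

$$
\mathrm P\big(X_\Lambda\in H,\ \varphi^*(X_\Lambda)=0\big)\le2q\alpha .
$$

**Proof.** We use the double sample argument of [21]. Call $\varphi$ *bad* if $\mathrm P(\varphi(X_\Lambda)>\varphi^*(X_\Lambda)+1/2)>\alpha$. Deadlines are records, so every $\varphi\in\Phi^*$ satisfies $\varphi\le\varphi^*+1/4$ at all $M_1$ sampled deadline states. Let $\rho$ be the probability that some bad score has this property.

Draw $M_1$ further copies of $X_\Lambda$. We have $\alpha M_1\ge8$. By Chebyshev's inequality, with probability at least $1/2$, a given bad score exceeds $\varphi^*+1/2$ on at least $\alpha M_1/2$ of the new states.

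Split $\Phi$ into cells on all $2M_1$ states. To each cell, attach the set of positions at which all its members exceed $\varphi^*+1/4$. With probability at least $\rho/2$, one of these sets has at least $\alpha M_1/2$ elements and lies entirely in the second sample. Now swap corresponding states of the two samples independently with probability $1/2$. This changes neither the joint law nor the cells. A fixed set of that size lands entirely in the second sample with probability at most $2^{-\alpha M_1/2}$. Therefore

$$
\rho\le2e^\Gamma2^{-9\Gamma/2}\le1/M .
$$

Suppose that $\Phi^*$ contains no bad score. Then the maximum $h$ of any committee from $\Phi^*$ satisfies $\mathrm P(h(X_\Lambda)\ge3/4,\ \varphi^*(X_\Lambda)=0)\le q\alpha$. Averaging over $h$ and using (7) proves the claim. □

**Lemma A4.** *Condition on the first part of the sample. With probability at least $1-1/M$, there are $J$ pools of collected rays whose holding sets $H_1,\dots,H_J$, built from $\Phi^*$, satisfy*

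$$
\mathrm P\Big(\bigcup_{j\le J}H_j\text{ fails to protect }r(X,\Lambda,y)\text{ for some level }y\Big)\le c\,\Gamma L^3/M .
$$

**Proof.** Form $J$ disjoint blocks of $M_2=\lfloor M_1/J\rfloor$ paths from the second part, and put $p=4Lm/M_2\le c\Gamma L^3/M$. We choose one pool from each block in turn. The choice may use $\varphi^*$, the deadlines and additional randomness, because we only have to prove existence.

Given $H_1,\dots,H_j$, let $U_j\le K$ be the number of levels $y$ for which their union does not protect the ray $r(X,\Lambda,y)$ of a new path. Put $p_j=\mathrm P(U_j\ge1)$. This is non-increasing in $j$, so once $p_j\le p$ we choose the remaining pools arbitrarily.

Suppose that $p_j>p$. Let $Q_j$ be the law of the ray obtained by conditioning on $U_j\ge1$ and choosing one of the $U_j$ unprotected levels uniformly. The paths of block $j+1$ with $U_j\ge1$ supply independent draws from $Q_j$. All these rays are collected in Step 3, since deadlines are records. By Chernoff's bound, there are at least $2Lm$ such paths, except with probability $e^{-Lm/2}\le M^{-2}$. They give $2L$ independent pools.

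By Lemma A2 and Markov's inequality, each pool has probability at least $1/2$ of producing a holding set $H$ with

$$
Q_j(H\text{ does not protect the ray})\le1/4 .
$$

Except with a further probability $2^{-2L}\le M^{-2}$, one of the pools does so, and we take its holding set as $H_{j+1}$. Then $\mathrm E[U_{j+1}/U_j\mid U_j\ge1]\le1/4$, and hence

$$
\mathrm P(U_{j+1}\le U_j/2\mid U_j\ge1)\ge1/2 .
$$

Let $W_j$ be the expected number of binary digits of $U_j$, where $0$ has no digits. Since $K$ has at most $4L$ digits, we have $p_j\le W_j\le4Lp_j$. Halving a positive integer removes a digit, so

$$
W_{j+1}\le W_j-\frac{p_j}2\le\Big(1-\frac1{8L}\Big)W_j .
$$

If this step is performed $J$ times, then $p_J\le4Le^{-2L}\le1/M\le p$. Thus $p_J\le p$ in either case. The total probability of failure is at most $2J/M^2\le1/M$. □

For a score $\varphi$ and $\delta\ge0$, let $A(\varphi,\delta)$ be the event that, for some $n<N$, one of the following implications fails:

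$$
V_n-Z_n\le2\kappa\ \Rightarrow\ \varphi(X_n)=0,\qquad\quad V_n-Z_n>\delta\ \Rightarrow\ \varphi(X_n)=1. \tag{A4}
$$

**Lemma A5.** *Assume (1) and (4). For every fixed $\varphi^*\in\Phi$ and $\delta\ge0$, with probability at least $1-3/M$,*

$$
\max\{R(\hat\tau),|\hat v-v|\}\le\delta+\sigma\sqrt{\mathrm P(A(\varphi^*,\delta))}+c\,\sigma\sqrt{\Gamma L^3/M}.
$$

**Proof.** If $M<c_0\Gamma L^3$, the claim follows from $0\le v\le\sigma$. Otherwise, we work on the events of Lemmas A3 and A4. Let $S=\mathcal X\setminus\bigcup_jH_j$, which is on the list, and let $\tau=\tau(S)$.

We first control the rounding. Both $V_n-\bar V_n$ and $Z_n-\bar Z_n$ lie between $0$ and $\kappa+\mathrm E[(G-B)^+\mid\mathcal G_n]$. Moreover, $\mathrm E(G-B)^+\le\sigma^2/(4B)=\kappa/(4M)$. Hence $v\le\mathrm E\bar V_0+2\kappa$. By Doob's inequality, outside an event of probability at most $1/(4M)$,

$$
|(V_n-Z_n)-(\bar V_n-\bar Z_n)|\le2\kappa\qquad\text{for all }n. \tag{A5}
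$$

Call a new path *regular* if all of the following hold:

- the implications (A4) for $\varphi^*$, and the bound (A5);
- $\bigcup_jH_j$ protects all the rays $r(X,\Lambda,y)$;
- $\varphi^*(X_\Lambda)=0$ implies $X_\Lambda\in S$.

By Lemmas A3 and A4, a path is not regular with probability at most

$$
\mathrm P(A(\varphi^*,\delta))+\frac1{4M}+\frac{c\Gamma L^3}M+2qJ\alpha\le\mathrm P(A(\varphi^*,\delta))+\frac{c\Gamma L^3}M .
$$

Apply Theorem 1 to $\bar Z$ with tolerance $\delta+2\kappa$. We claim that the event in (3) does not occur on a regular path.

First, $\tau\le\Lambda$. This is clear if $\Lambda=N$. If $\Lambda<N$, then (A5) gives $V_\Lambda-Z_\Lambda\le2\kappa$, so $\varphi^*(X_\Lambda)=0$ and $X_\Lambda\in S$.

Now put $y=\bar Z_\tau$, and suppose that $\bar V_n>y+\delta+2\kappa$ for all $\tau\le n\le\Lambda$. Since $\bar V_\Lambda=\bar Z_\Lambda$, we must have $\tau<\Lambda$. By (A5), every $n\in[\tau,\Lambda)$ with $\bar Z_n=y$ satisfies $V_n-Z_n>\delta$, and hence $\varphi^*(X_n)=1$. Thus $X_\tau$ lies within the reach of $\varphi^*$ on the ray $r(X,\Lambda,y)$. This ray is protected, so $X_\tau\notin S$. This contradicts $\tau<N$ and proves the claim.

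Since $\bar Z_\Lambda\le G$ and $Z_\tau\ge\bar Z_\tau$, Theorem 1 and the Cauchy–Schwarz inequality give

$$
R(\tau)\le\delta+4\kappa+\sigma\sqrt{\mathrm P(A(\varphi^*,\delta))}+c\sigma\sqrt{\Gamma L^3/M}.
$$

It remains to examine the selection. The list has at most $e^\Gamma(MK^2)^{mJ}$ members, and it is independent of the third part. Put $\epsilon=2\sigma/\sqrt{\lfloor M_1/k\rfloor}\le c\sigma\sqrt{\Gamma L^3/M}$. By Chebyshev's inequality, a group mean has error larger than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-k/8}$. The choice of $k$ therefore makes all estimates accurate to within $\epsilon$, with probability at least $1-1/M$. In that case, $R(\hat\tau)\le R(\tau)+2\epsilon$ and $v-R(\tau)-\epsilon\le\hat v\le v+\epsilon$. □

**Proof of Theorem 2.** We first verify (4). We use the covering bound of Alon et al. [19], in the form of [22, Theorem 12.8]: for a $[0,1]$-valued class $\mathcal U$ and a fixed $\epsilon\in(0,1)$,

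$$
\log\mathcal N_\infty(\epsilon,\mathcal U,k)\le c_\epsilon\,(1+\mathrm{fat}_{\mathcal U}(\epsilon/4))\log^2(2k),
$$

where $c_\epsilon$ depends only on $\epsilon$. Fix $\lambda$, and let $\mathcal U=\{u_{f,\lambda}:f\in\mathcal F\}$. A set that is $(1/384)$-shattered by $\mathcal U$ is $\eta$-shattered by $\mathcal F$. Hence $\log\mathcal N_\infty(1/96,\mathcal U,M^4)\le cD\log^2M$.

On any $M^4$ states, an average of members of $\mathcal U$ is within $1/96$ of an average of $\lceil c\log M\rceil$ members. This follows by sampling the members at random and applying Hoeffding's inequality with a union bound. The averages therefore have a $(1/48)$-cover of logarithmic size at most $cD\log^3M$. The map $a\mapsto\psi(3a-1)$ is $3$-Lipschitz, and $\lambda$ takes $M+4$ values. This proves (4) for a suitable $c_1$.

Next, we construct a good score. Fix $\delta\le\sigma$; for larger $\delta$ the bound is weaker than the trivial one on the regret, and the price estimate is treated at the end. Choose $f_1,f_2,\ldots\in\mathcal F$ recursively. Write $e_s(n)=\mathbf 1\{|f_s(X_n)-C_n^*|>\delta\}$, and let $w^s$ be the random weights with $w_n^s$ proportional to $2^{e_1(n)+\dots+e_{s-1}(n)}$. By (8), we can choose $f_s$ so that $\zeta_s=\sum_nw_n^se_s(n)$ has mean at most $\beta(\delta)+1/M$. On every path,

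$$
\sum_{n<N}2^{e_1(n)+\dots+e_t(n)}=N\prod_{s\le t}(1+\zeta_s).
$$

Taking logarithms and expectations, we get

$$
\mathrm E\max_{n<N}\frac1t\sum_{s\le t}e_s(n)\le\frac{\log_2N}t+\frac{\beta(\delta)+1/M}{\log2}.
$$

The class (5) places no restriction on $t$. For large $t$, Markov's inequality shows that, outside an event of probability $5\beta(\delta)+5/M$, at least two thirds of $f_1,\dots,f_t$ are within $\delta$ of $C_n^*$ at every date.

Choose a multiple $\lambda$ of $\kappa$ in $[\delta+2\kappa,\delta+3\kappa]$, and let $\varphi^*$ be the score (5) given by $f_1,\dots,f_t$ and $\lambda$. Put $\delta'=\delta+\lambda+400\eta$, and recall that $V_n-Z_n=(C_n^*-Z_n)^+$. Outside the exceptional event, the following hold:

- If $V_n-Z_n\le2\kappa$, every accurate $f_s$ has $u_{f_s,\lambda}(X_n)=0$, so $\varphi^*(X_n)=0$.
- If $V_n-Z_n>\delta'$, every accurate $f_s$ has $u_{f_s,\lambda}(X_n)=1$, so $\varphi^*(X_n)=1$.

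Thus $\mathrm P(A(\varphi^*,\delta'))\le5\beta(\delta)+5/M$, with $\delta'\le2\delta+3\kappa+400\eta$.

Finally, take $\delta$ attaining the infimum in (9) to within $\sigma/M$. If $\delta\le\sigma$, Lemma A5 gives (9). If $\delta>\sigma$, then (9) follows from $R(\hat\tau)\le v\le\sigma$ and from $0\le\hat v\le v+c\sigma\sqrt{\Gamma L^3/M}$. The last inequality holds with probability at least $1-1/M$ by the selection step in the proof of Lemma A5. □

**Proof of Corollary 1.** Take a grid $0=t_0<\dots<t_N=T$ of mesh $\Delta$, and put $\omega=\sup_{|s-t|\le\Delta}|Z_s-Z_t|$. By dominated convergence, $\mathrm E\omega\le\kappa/M$ when $\Delta$ is small enough.

Any stopping time in $[t_n,T]$ can be delayed by at most $\Delta$ to a stopping time with values in $\{t_{n+1},\dots,t_N\}$. Hence the continuation values on the grid satisfy $0\le V_{t_n}-C_n^*\le\mathrm E[\omega\mid\mathcal G_{t_n}]$, and the two prices differ by at most $\mathrm E\omega$. By Doob's inequality, $\max_n(V_{t_n}-C_n^*)\le\kappa$ with probability at least $1-1/M$. The quantity (8) on the grid, evaluated at $\delta+\kappa$, is therefore at most $\beta(\delta)+1/M$. Theorem 2 completes the proof. □

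**Proof of Theorem 3.** By Sauer's lemma, the scores take at most $(M^4+1)^D$ patterns on $M^4$ states, so (4) holds. For $\varphi^*=1-\mathbf 1_S$, the event $A(\varphi^*,\delta)$ has probability zero. Lemma A5 gives the result. □

**Proof of Theorem 4.** Statement 3 implies statement 1 by Theorem 2, with $\sigma=1$ and $\beta(0)=0$. Statement 1 clearly implies statement 2.

Suppose that $\mathcal F$ $\eta$-shatters $x_1,\dots,x_D$, with numbers $y_i$ and functions $f_b$. Draw $b$ uniformly from $\{-1,1\}^D$. In model $b$, let $X_0'=X_1'$ be uniform on the $x_i$. Given $X_0'=x_i$, let $Z_0=y_i$ and let $Z_1$ be Bernoulli with mean $f_b(x_i)$. This is an $\mathcal F$-model with $N=1$.

The decision of an algorithm at $x_i$ is a guess of $b_i$. If $\bar p$ is the average error probability of these guesses, the average regret is at least $\eta\bar p$. Let $\mathcal I$ be the mutual information, in bits, between $b$ and the sample, and let $h_2$ be the binary entropy. Fano's inequality for each coordinate and the concavity of $h_2$ give $\mathcal I\ge D(1-h_2(\bar p))$. Since $h_2(1/4)<7/8$, the average regret is at least $\eta/4$ whenever $\mathcal I\le D/8$.

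Each path carries at most one bit about $b$, so $\mathcal I\le M$. If $\mathrm{fat}_{\mathcal F}(\eta)=\infty$, we can take $D=8M$ for every $M$. Hence statement 2 implies statement 3.

For the last claim, take the $2^D$ functions $f_b(x_i)=1/2+\eta b_i$ on $D$ points, with $y_i=1/2$ and $\eta=\sqrt{D/(32M)}$. Then

$$
\mathcal I\le M\big(1-h_2(1/2+\eta)\big)\le4\eta^2M=D/8,
$$

and $\eta/4\ge\frac1{23}\sqrt{D/M}$. □

**Proof of Theorem 5.** In both parts, $Z_n=1/2$ for $n<N$, and we average over a uniformly distributed model index $\theta$.

(a) We adapt the coupon collector example for proper learning (see [23]). Let $\theta\in\{0,\dots,N\}$ and $Z_N=1$. For $n<N$, let $X_n=(n,\xi_n)$, where the $\xi_n$ are independent and uniform on $\{0,\dots,N\}\setminus\{\theta\}$. Let $\mathcal F$ consist of the functions $f^\theta(n,\xi)=\mathbf 1\{\xi\ne\theta\}$. Their zero sets are disjoint, so the pseudo-dimension is one. In model $\theta$, we have $C_n^*=1=f^\theta(X_n)$ almost surely.

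If a greedy policy uses a function other than $f^\theta$ at $l$ dates, its regret is

$$
\tfrac12\big(1-(1-1/N)^l\big)\ge\tfrac12(1-1/e)\,l/N .
$$

Let $W$ be the number of labels other than $\theta$ that are absent from the sample. Given the sample, $\theta$ is uniform on the $W+1$ absent labels. We have $\mu:=\mathrm EW=N(1-1/N)^{MN}\ge N4^{-M}\ge12$. The absences are negatively correlated, so $\operatorname{Var}W\le\mu$. Hence

$$
\mathrm E\frac1{W+1}\le\mathrm P(W\le\mu/2)+\frac2\mu\le\frac6\mu\le\frac12 .
$$

It follows that $\mathrm El\ge N/2$. The average regret is at least $(1-1/e)/4>1/8$.

(b) Let $\theta\in\{0,\dots,N-1\}$, let $\xi_0,\dots,\xi_{N-1}$ be independent fair bits, and let $Z_N=1-\xi_\theta$. The state consists of the date, the bits seen so far and the payoff. Let $f^\theta$ equal $0$ at date $\theta$ when $\xi_\theta=1$, and $1$ otherwise. The zero sets are again disjoint. In model $\theta$, the greedy policy of $f^\theta$ collects $\max_nZ_n$ on every path. It is therefore optimal, and $v=3/4$.

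Given the sample, $\theta$ is uniform on the set $\Theta$ of indices consistent with all the terminal payoffs. The variable $|\Theta|-1$ is binomial with parameters $N-1$ and $2^{-M}$, so $\mathrm E|\Theta|^{-1}\le2^M/N\le1/4$. Let $\bar\xi$ be the average over $\Theta$ of the bits of the new path. Even a holder who sees all these bits before choosing between $1/2$ and $Z_N$ earns at most

$$
\mathrm E\max\Big(\frac12,1-\bar\xi\Big)=\frac12+\frac12\,\mathrm E\Big|\bar\xi-\frac12\Big|\le\frac12+\frac14\,\mathrm E|\Theta|^{-1/2}\le\frac58 .
$$

The average regret is therefore at least $1/8$. □
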